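# When Is There a Best h-Test of Uniformity for a Multinomial Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test uniformity of a multinomial distribution with $N\to\infty$ cells by $h$-tests, which reject for large values of a sum $\sum h(\eta_m)$ over the cell frequencies. At a fixed level the chi-square test is asymptotically best in this class. We ask whether the class still has a best member when the level $\alpha$ tends to zero and $h$ may depend arbitrarily on the sample size and the level. For contamination alternatives and intermediate levels, it does if and only if $\log(1/\alpha)\ll\sqrt N$ or $\log(1/\alpha)\gg N^2\log^2N$. Between these scales every $h$-test has power tending to zero at an alternative where another $h$-test has power tending to one. We find the smallest maximal loss of power, with exact constants at both transitions, and show that a test based on Good's Dirichlet Bayes factor attains it.

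## 1. Introduction

Let $n$ particles fall independently into $N$ cells with probabilities $p=(p_1,\dots,p_N)$, and let $\eta=(\eta_1,\dots,\eta_N)$ be the cell frequencies. The hypothesis is $H_0:p=p^0=(N^{-1},\dots,N^{-1})$, and $N=N(n)\to\infty$. The standard tests have critical regions

$$S_N^h=\sum_{m=1}^N h(\eta_m)\ge w. \tag{1.1}$$

They include the chi-square, log-likelihood ratio and other power divergence tests, and the tests counting empty cells or collisions. Following Mirakhmedov (2022), we call (1.1) an $h$-test. We allow $h$ to be any real function, chosen anew for each sample size and level.

For fixed level the chi-square test is asymptotically most powerful among $h$-tests. Mirakhmedov (2022) investigated how long its efficiency survives when the level tends to zero and the alternatives recede accordingly. In that theory the alternatives enter only through their distance from $H_0$, and not through their direction. This suggests questions which appear not to have been raised:

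- Once the chi-square test ceases to be best, does some other $h$-test take its place?
- At which levels does the direction of the alternative begin to matter?
- If no $h$-test is best, how much power must be lost, and which test loses least?

We answer them for very sparse, sparse and dense models together. A best $h$-test disappears when $\log(1/\alpha)$ reaches the order $\sqrt N$, and reappears beyond the order $N^2\log^2N$. Neither threshold involves $n$.

Section 2 reviews earlier work. The results are stated in Section 3, discussed in Section 4 and proved in Section 5. Facts quoted from the literature are listed in the Appendix.

## 2. Brief survey

Put $\lambda=n/N$. The model is very sparse, sparse or dense according as $\lambda$ tends to zero, a positive constant or infinity. We write $a_n\ll b_n$ for $a_n=o(b_n)$, $\Phi$ for the standard normal distribution function, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. The letter $c$ denotes positive constants that may vary. Let $\pi_u$ be the Poisson distribution with mean $u$, and let $\pi=\pi_\lambda$. For $p\ne p^0$ set

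$$\varepsilon(p)=\frac1N\sum_m(Np_m-1)^2,\qquad t(p)=\lambda\varepsilon(p),\qquad \kappa(p)=\frac{\sum_m(Np_m-1)^3}{N\varepsilon(p)^{3/2}}.$$

Fix $C>1$. We consider the usual contamination alternatives with bounded direction (Mirakhmedov 2022, (1.6)), at all distances:

$$\Im_C=\Big\{p\ne p^0:\ \max_m|Np_m-1|\le C\sqrt{\varepsilon(p)}\Big\}.$$

For the level $\alpha=\alpha_n$ put $L=\log(1/\alpha)$ and $x=\sqrt{2L}$. Throughout, the level is *intermediate*:

$$L\to\infty,\qquad L\ll n\min(1,\lambda). \tag{2.1}$$

The second condition says that the alternatives on the border of detectability approach $H_0$.

*Fixed level.* The Pitman optimality of the chi-square test among $h$-tests goes back to Holst (1972) and Ivchenko and Medvedev (1978). Kipnis (2023, 2026) obtained limiting minimax risks when the error probabilities do not vanish.

*Vanishing level.* Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2022) compared $h$-tests by their intermediate slopes. In the sparse model the latter paper shows that the chi-square test is efficient for $\varepsilon\ll N^{-1/3}$ and has efficiency zero for $\varepsilon\gg N^{-1/3}\log^{2/3}N$. For fixed alternatives in that model, Ronzhin (1984) found that the Bahadur optimal $h$ depends on the alternative.

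Huang and Meyn (2013) and Gupta and Price (2022) found leading constants of worst-case error exponents. Gupta and Price used an $h$ depending on $n$, the Huber function. Blanc, Canonne and Waingarten (2025) constructed a test which competes with the best symmetric test for each alternative, up to a polylogarithmic factor in the sample size.

These results determine $L$ at best up to a factor $1+o(1)$. A change of order $\sqrt L$ in $L$ already changes the limiting power, so they cannot decide whether a test is most powerful.

*Fixed number of cells.* The appropriate finer criterion is the shortcoming, the difference between the best attainable power and the actual power. Oosterhoff and van Zwet (1972) proved that for fixed $N$ and intermediate levels the maximal shortcoming of the likelihood ratio test tends to zero.

## 3. New results

Let $\beta_\varphi(p)$ be the power of a test $\varphi$. Let $\beta^*(p)$ be its supremum over $h$-tests of size at most $\alpha$. Let $\bar\beta(p)\ge\beta^*(p)$ be its supremum over all symmetric (permutation invariant, possibly randomized) tests of size at most $\alpha$.

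**Definition 3.1.** The maximal shortcoming of $\varphi$ is

$$R_n(\varphi)=\sup_{p\in\Im_C}\big(\beta^*(p)-\beta_\varphi(p)\big).$$

Its infimum over $h$-tests of size at most $\alpha$ is denoted by $R_n$. We say that *a best $h$-test exists* if $R_n\to0$.

Let $\nu_t$ be the negative binomial distribution obtained by mixing $\pi_u$ over a gamma law with mean $\lambda$ and variance $\lambda t$. The divergence $D(\nu_t\|\pi)$ is continuous in $t$, with limits $0$ and $\infty$ at the ends of $(0,\infty)$. Let $t_0$ be the smallest positive root of

$$N\,D(\nu_t\|\pi)=L.$$

The *$G$-test* rejects when

$$G_N=\sum_m\log\frac{\nu_{t_0}(\eta_m)}{\pi(\eta_m)}\ge L. \tag{3.1}$$

Its size is at most $\alpha$ for every $n$, by (5.2) below. Up to an additive constant, $G_N=\sum\log\Gamma(\eta_m+\lambda/t_0)$. This is the logarithm of the symmetric Dirichlet Bayes factor of Good (1967, 1975), with the Dirichlet parameter determined here by the level. The test does not depend on $C$.

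**Theorem 3.1.** Assume (2.1), and put

$$g_n=\min\left\{\frac{\sqrt2}{3}\Big(C-\frac1C\Big)^2\frac{L}{\sqrt N},\ \ \frac{N\log N}{\sqrt{8L}}\right\}.$$

Then

$$R_n=2\Phi(g_n/2)-1+o(1),\qquad R_n(G)=R_n+o(1).$$

Both statements remain true if $\beta^*$ is replaced by $\bar\beta$ in Definition 3.1.

**Corollary 3.2.** Assume (2.1).

(i) If $L\ll\sqrt N$ or $L\gg N^2\log^2N$, the $G$-test is a best $h$-test.

(ii) If $L\asymp\sqrt N$ or $L\asymp N^2\log^2N$, then $R_n$ is bounded away from zero and one.

(iii) If $\sqrt N\ll L\ll N^2\log^2N$, then $R_n\to1$.

The next theorem shows that direction first enters through the skewness $\kappa(p)$.

**Theorem 3.3.** Assume (2.1) and $L=O(\sqrt N)$. Then $t_0\sim2\sqrt{L/N}$. Put $z(p)=\sqrt{N/2}\,(t(p)-t_0)$. Uniformly in $p\in\Im_C$,

$$\beta_G(p)=\Phi(z(p))+o(1),\qquad 
\beta^*(p)=\Phi\Big(z(p)+\frac{\sqrt2}{3}\kappa^2(p)\frac L{\sqrt N}\Big)+o(1),$$

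and $\bar\beta(p)=\beta^*(p)+o(1)$.

**Remark 3.1.** For $L\gg N^2\log^2N$, existence of a best test can also be deduced for the likelihood ratio test from the tail bound of Agrawal (2020). What is new at this transition is its necessity and its exact constant.

## 4. Concluding remarks

**The very sparse model.** Only the first threshold is compatible with (2.1). A best $h$-test exists at *every* intermediate level if and only if $n=O(N^{3/4})$. Indeed, this is exactly when (2.1) forces $L\ll\sqrt N$.

**The sparse model.** The relevant alternatives have $\varepsilon\asymp\sqrt{L/N}$, so a best $h$-test exists exactly for $\varepsilon\ll N^{-1/4}$. This includes the range $N^{-1/3}\log^{2/3}N\ll\varepsilon\ll N^{-1/4}$, where the chi-square test already has efficiency zero. At the transition the loss is substantial: $C=2$ and $L=\sqrt N$ give $R_n\to0.40\ldots$

**The dense model.** All three ranges occur when $n\gg N^2\log^2N$. For the Mann–Wald choice $N\asymp n^{2/5}$, a best $h$-test exists for $L\ll n^{1/5}$ and again for $n^{4/5}\log^2n\ll L\ll n$, but not in between.

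The obstruction comes from the additive form of (1.1). Our lower bounds use only $k_0=e^{o(x)}$ alternatives. The union of the $h$-tests that we construct for them, each at level $\alpha/k_0$, is a symmetric test with the same limiting power guarantees. No single sum can imitate this union.

We leave open the corresponding problem for unbounded directions, where a few cells carry the departure from uniformity, and for $L\asymp n\min(1,\lambda)$.

## 5. Proofs

A *mixture* is a distribution $q=E\pi_U$ with $U\ge0$ and $EU=\lambda$. Put $v=U/\lambda-1$, $V=\sqrt\lambda\,v$, $\mu_j(q)=EV^j$, and

$$h_q(r)=\log\frac{q(r)}{\pi(r)}=\log E(1+v)^re^{-\lambda v},\qquad S(q)=\sum_mh_q(\eta_m).$$

Write $\Delta h(r)=h(r+1)-h(r)$. We use two kinds of mixture.

- For $q_p=N^{-1}\sum\pi_{np_m}$ we have $\mu_2=t(p)$ and $\mu_3=\kappa(p)t(p)^{3/2}$. Put $K(p)=ND(q_p\|\pi)$.
- For $\nu_t$ we have $\mu_2=t$, $\mu_3=2t^2/\sqrt\lambda$ and $\Delta h_{\nu_t}(r)=\log\frac{r+a}{\lambda+a}$, where $a=\lambda/t$.

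Let $\eta(j)$ be the frequencies after $j$ particles. Let $M$ be an independent Poisson variable with mean $n$, and put $\xi=\eta(M)$. The $\xi_m$ are independent with laws $\pi_{np_m}$, and

$$\sum_mE_ph_q(\xi_m)=K(p)-ND(q_p\|q). \tag{5.1}$$

The convolution $q^{*N}$ is an average of Poisson laws, so $q^{*N}(n)\le\max_u\pi_u(n)=\pi_n(n)$. Hence $E_0e^{S(q)}=q^{*N}(n)/\pi_n(n)\le1$, and

$$P_0\{S(q)\ge y\}\le e^{-y}. \tag{5.2}$$

We also need the following monotonicity property.

**(M)** *Both $\beta_G$ and $\bar\beta$ are nondecreasing along rays issuing from $p^0$.*

For $\beta_G$ this follows from Assertion 2, since $h_{\nu_t}$ is convex. For $\bar\beta$, reallocate each particle uniformly with a suitable probability. This moves $p$ towards $p^0$ and preserves both $H_0$ and symmetry. Note that $\kappa$ and membership in $\Im_C$ are constant along rays.

### Two lemmas for $L\ll N$

Put $\tau=2\sqrt{L/N}$ and $\delta^2=\tau/\lambda$. Then $\tau\to0$, $\delta\to0$, and $2x^2=N\tau^2=n\lambda\delta^4$. Call a sequence of mixtures *bounded* if $|V|\le c\sqrt\tau$. Call it *regular* if it is bounded or equals $\nu_t$ with $t=O(\tau)$. Regular mixtures satisfy $E|V|^j=O(\tau^{j/2})$ for each fixed $j$.

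**Lemma 5.1.** For regular $q,q'$ put $I_j=(\mu_j(q)-\mu_j(q'))^2/(2\cdot j!)$. Then

$$D(q\|q')\ge(1-o(1))\max(I_2,I_3).$$

If $q$ is bounded, then also $D(q\|q')\le(1+o(1))(I_2+I_3)+O(\tau^4)$.

**Proof.** Let $c_j$ be the orthonormal Charlier polynomials for $\pi$. By Assertion 4, $E_qc_j=\mu_j(q)/\sqrt{j!}$ and $E_qc_j^2\to1$, and likewise for $q'$. Assertion 5(i) and the Cauchy–Schwarz inequality give

$$D(q\|q')\ge\frac{(E_qc_j-E_{q'}c_j)^2}{2\max(E_qc_j^2,E_{q'}c_j^2)},$$

which proves the lower bound.

Put $f=q/\pi$ and $f'=q'/\pi$. By Jensen's inequality $f(0)\ge1$. For $r\ge1$, Jensen's inequality under the weights $1+v$ gives

$$\log f(r)\ge(r-1)E(1+v)\log(1+v)-\lambda Ev^2\ge-\mu_2(q).$$

Thus $f,f'\ge e^{-c\tau}$. Write $f'=f_1+f_2$, where $f_1$ is the contribution of $\{|V'|\le1\}$. Then $E_\pi f_2\le E|V'|^8=O(\tau^4)$.

The function $\Psi(y,z)=y\log(y/z)-y+z$ satisfies $\partial_z\Psi\le1$ and $\Psi\le(y-z)^2/(2\min(y,z))$. Comparing $f'$ with the smaller value $\max(f_1,e^{-c\tau})$, we obtain

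$$D(q\|q')=E_\pi\Psi(f,f')\le\tfrac12e^{c\tau}E_\pi(f-f_1)^2+O(\tau^4).$$

Since $\sum_r\pi_u(r)\pi_{u'}(r)/\pi(r)=e^{(u-\lambda)(u'-\lambda)/\lambda}$,

$$E_\pi(f-f_1)^2=\sum_{j\ge0}\frac1{j!}\big(EV^j-E[V'^j;|V'|\le1]\big)^2.$$

Truncation changes the moments of order $j\le3$ by $O(\tau^4)$. For $j\ge4$ both displayed moments are $O(\tau^2)$, uniformly in $j$. The upper bound follows. ∎

**Lemma 5.2.** Let $q_p$ be bounded, and let $q$ be regular with $\mu_2(q)\sim\tau$. Let $J$ be a set of cells with $\sum_Jp_m=|J|/N\to\theta>0$. Then, under $p$,

$$\sum_Jh_q(\eta_m)-\sum_Jh_q(\xi_m)=o_P(x),\qquad 
\frac1x\sum_J\big(h_q(\eta_m)-Eh_q(\xi_m)\big)\Rightarrow\mathcal N(0,\theta).$$

**Proof.** Regard $\phi=\Delta h_q$ as a function of real $r\ge0$. We claim that

$$\phi(\lambda)=O(\tau\delta),\qquad\phi'(\lambda)\sim\delta^2,\qquad\sup|\phi''|=O(\delta^3).$$

For $\nu_t$ this follows from the explicit formula. For bounded $q$, the derivatives of $h_q$ at $r$ are the cumulants of $\log(1+v)$ under weights proportional to $(1+v)^re^{-\lambda v}$. Hence $h_q'''=O(\delta^3)$. At $r=\lambda$ the weights are $1+O(\tau)$. Therefore $h_q''(\lambda)\sim\delta^2$, and $e^{\phi(\lambda)}-1$, the weighted mean of $v$, is $O(\tau\delta)$. This proves the claim.

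Consequently $\phi(r)=\delta^2(r-\lambda)+\rho(r)$, where

$$|\rho(r)|\le c\tau\delta+o(\delta^2)|r-\lambda|+c\delta^3(r-\lambda)^2.$$

Let $\zeta$ be $\xi_m$, or $\eta_m(j)$ with $j=n+O(\sqrt n)$. Then $E(\zeta-\lambda)^2=O(\lambda)$ and $E(\zeta-\lambda)^4=O(\lambda+\lambda^2)$. Uniformly in $m$ and $j$,

$$E\rho^2(\zeta)=o(x^2/n),\qquad E\phi^2(\zeta)=O(x^2/n). \tag{5.3}$$

Put $Q(r)=(r-\lambda)^2-r$, so that $\Delta(h_q-\delta^2Q/2)=\rho$. By (5.3) and the Poincaré inequality (Assertion 4), the variance of $\sum_J(h_q-\delta^2Q/2)(\xi_m)$ is $o(x^2)$. Also $\operatorname{Var}Q(\xi_m)\sim2\lambda^2$ and $EQ^4(\xi_m)=O(\lambda^2+\lambda^4)$. Since $N\lambda^2\to\infty$, Lyapunov's theorem gives the normal limit with $\xi$ in place of $\eta$.

It remains to compare the two sums. Condition on $M=n+O(\sqrt n)$. Given the first $j$ particles, the next one changes the sum by an amount with conditional mean

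$$\delta^2\sum_Jp_m(\eta_m(j)-\lambda)+\sum_Jp_m\rho(\eta_m(j)).$$

The first sum has standard deviation $O(\sqrt n/N)$ and expectation

$$(j-n)\sum_Jp_m^2+n\sum_J(p_m-N^{-1})^2=O(\sqrt n/N+\lambda\delta^2)=o(\sqrt\lambda).$$

With (5.3), this shows that the conditional mean has $L^1$ norm $o(x/\sqrt n)$. The $O(\sqrt n)$ conditional means between $n$ and $M$ therefore total $o_P(x)$. The remaining martingale has variance $O(x^2/\sqrt n)$. ∎

### Proof of Theorem 3.3

Let $0<t\le2\tau$, $a=\lambda/t$ and $h=h_{\nu_t}$. Then $\Delta^2h(r)=\log(1+1/(r+a))$ and $|\Delta^3h|\le a^{-2}$. By Assertion 4, the function $H(u)=E_{\pi_u}h$ satisfies $H''(\lambda)\sim1/a$ and $|H'''|\le a^{-2}$. Taylor's formula gives, for regular $q,q'$,

$$E_qh-E_{q'}h=(1+o(1))\,\frac t2\,\big(\mu_2(q)-\mu_2(q')\big)+O(\tau^3\delta). \tag{5.4}$$

In particular $D(\nu_t\|\pi)+D(\pi\|\nu_t)=t^2/2+o(\tau^2)$. By Lemma 5.1 each summand is at least $(1-o(1))t^2/4$. Hence $D(\nu_t\|\pi)=t^2/4+o(\tau^2)$ uniformly in $t\le2\tau$, and so $t_0\sim\tau$.

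Take a sequence $p\in\Im_C$ with $z=z(p)$ bounded. We have

$$\frac{N\tau^3}{12}=\frac{\sqrt2}{3}\frac{L}{\sqrt N}\,x, \tag{5.5}$$

which is $O(x)$. By (5.4), $\sum E_ph_{\nu_{t_0}}(\xi_m)=L+zx+o(x)$. Lemma 5.2 now gives the formula for $\beta_G$.

For the pair $q_p,\nu_{t_0}$ we have $NI_2=z^2/2=o(x)$ and $I_3=\kappa^2\tau^3/12+o(\tau^3)$. Lemma 5.1 and (5.1) yield

$$K(p)=L+z^*x+o(x),\qquad z^*=z+\frac{\sqrt2}3\kappa^2\frac L{\sqrt N}.$$

By (5.2) and Lemma 5.2, the $h$-test $\{S(q_p)\ge L\}$ has size at most $\alpha$ and power $\Phi(z^*)+o(1)$.

Conversely, let $\varphi$ be symmetric with size at most $\alpha$, and fix $\gamma>0$. Define

$$\psi(\xi)=E\Big[\varphi(\eta)\,\mathrm I\Big\{M\ge n,\ \sum h_{q_p}(\xi_m)\le L-\gamma x\Big\}\ \Big|\ \xi\Big].$$

On $\{M\ge n\}$, the vector $\eta$ is obtained from $\xi$ by sampling without replacement. Thus $\psi$ is symmetric and is the same function under $p$ and under $p^0$. Its expectation is at most $\alpha$ under $\pi^{\otimes N}$, and hence at most $e^{-\gamma x}$ under $q_p^{\otimes N}$.

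Assertion 1 applies, because $\chi^2(\pi_{np_i}\|\pi_{np_j})=O(\tau)$. It gives $E_p\psi\to0$. Now $M$ is independent of $\eta$, and $P\{M\ge n\}\to1/2$. The first part of Lemma 5.2 therefore implies

$$E_p[\varphi;\ S(q_p)\le L-2\gamma x]\to0.$$

So $\beta_\varphi(p)\le\Phi(z^*+2\gamma)+o(1)$, and we let $\gamma\to0$.

Finally, (M) shows that all three powers tend to one if $z\to+\infty$, and to zero if $z\to-\infty$. In the latter case the ray can be extended to any fixed value of $z$, since $t_0/\lambda\to0$. Uniformity follows by passing to subsequences. ∎

### Exchanging blocks of cells

The lower bound must hold without any condition on $h$. We obtain it by exchanging blocks between several rejected frequency vectors. This is a probabilistic version of the trading argument for threshold functions (see Taylor and Zwicker 1992), combined with rounding of Shapley–Folkman type.

Given integers $d,B,k$, form blocks $J_{ij}$, $1\le i\le B$, $j\in\mathbb Z_k$. Each block consists of $\lfloor N/(dBk)\rfloor$ *units* of $d$ cells. Adjoin the remaining *spare* cells to the first block. The union of $J_{ij}$ over $j$ is called row $i$.

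A *pattern* is a vector in $\mathbb R^d$ with zero sum. The associated alternative has $(Np_m-1)$ equal to the pattern on each unit, and to zero on the spare cells. The vector $T$ of block totals has the same law under all such alternatives.

Let $p^l$, $l\in\mathbb Z_k$, be such alternatives, and put $\bar q=k^{-1}\sum_lq_{p^l}$. Generate frequency vectors $\eta^l$ from $p^l$ with a common $T$, conditionally independently given $T$. For $s\in\mathbb Z_k$ put

$$Y_i(s)=\sum_j\sum_{m\in J_{ij}}h_{\bar q}(\eta_m^{j+s}).$$

The multiset of cell probabilities occurring in $Y_i(s)$ does not depend on $s$.

**Lemma 5.3.** Let $h$ be arbitrary, and let $\mathcal E$ be the event that

- each $\eta^l$ satisfies $S_N^h\ge w$ and $S(\bar q)\le y$;
- $|Y_i(s)-Y_i(s')|\le b$ for all $i,s,s'$.

Then

$$P_0\{S_N^h\ge w\}\ge P(\mathcal E)\,k^{-B}(N+1)^{-dk-1}e^{-y-b}.$$

**Proof.** For $\sigma\in\mathbb Z_k^B$, let $\eta^\sigma$ agree with $\eta^{j+\sigma_i}$ on $J_{ij}$, and define $p^\sigma$ likewise. Given $T$, different blocks are independent multinomial vectors. Hence $\eta^\sigma$ is multinomial with parameters $n,p^\sigma$. Moreover $q_{p^\sigma}=\bar q$.

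Define $Z_i(s)$ like $Y_i(s)$, with $h$ in place of $h_{\bar q}$. On $\mathcal E$, maximize $\sum\theta_{is}Z_i(s)$ subject to

$$\theta_{is}\ge0,\qquad\sum_s\theta_{is}=1\ \ (i\le B),\qquad\sum_{i,s}\theta_{is}Y_i(s)\le y.$$

The choice $\theta_{is}=1/k$ is feasible and has value at least $w$. An optimal vertex has at most $B+1$ nonzero coordinates, so at most one row is fractional. In that row choose the $s$ with the largest $Z_i(s)$. We obtain a $\sigma$ for which $\eta^\sigma$ belongs to

$$A=\{S_N^h\ge w,\ S(\bar q)\le y+b\}.$$

Thus $P_{p^\sigma}(A)\ge k^{-B}P(\mathcal E)$ for some nonrandom $\sigma$.

Regard $A$ as a symmetric set of vectors with sum $n$. The vector $p^\sigma$ has at most $dk+1$ distinct coordinates. Assertion 5(ii), applied to the mixing variables of $\bar q^{\otimes N}$, gives

$$\pi_n(n)P_0(A)=\pi^{\otimes N}(A)\ge e^{-y-b}\bar q^{\otimes N}(A)\ge e^{-y-b}(N+1)^{-dk-1}\pi_n(n)P_{p^\sigma}(A).\qquad∎$$

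**Lemma 5.4.** Let $d,B,k$ be fixed, let $p$ be associated with a pattern, and let $A$ be any sequence of symmetric events. Then $P_p(A\mid T)-P_p(A)\to0$ in $L^2$.

**Proof.** Denote the difference by $f(T)$. Let $T^\omega$ be the block totals after a permutation $\omega$ of the units. By invariance, $\|f\|^2=E\,\mathrm I_Af(T^\omega)$. Average over $\omega$, and apply the Cauchy–Schwarz inequality and Assertion 3:

$$\|f\|^4\le\operatorname*{ave}_{\omega,\omega'}Ef(T^\omega)f(T^{\omega'})\le\|f\|^2\operatorname*{ave}_{\omega,\omega'}\varrho(\omega,\omega').$$

Here $\varrho(\omega,\omega')\le1$ is the maximal correlation between the two block labels of one particle. All units have equal probability, and the spare cells have probability $O(1/N)$. For independent uniform $\omega,\omega'$, the joint law of the two labels therefore converges in probability to the uniform law on $(Bk)^2$ pairs. Thus $\varrho\to0$ in probability. ∎

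### Proof of Theorem 3.1

Passing to subsequences, assume $g_n\to g\in[0,\infty]$. Since $\beta^*\le\bar\beta$, it suffices to bound $\bar\beta-\beta_G$ from above and $R_n$ from below.

We use $\tau_1=L/N$ and $W_p=\sum\eta_m\log(Np_m)$. Suppose $p\in\Im_C$ and $nD(p\|p^0)\sim L$. By Pinsker's inequality, $\sqrt{\varepsilon(p)}\le C\|p-p^0\|_1\to0$, and hence $\varepsilon(p)\sim2L/n$. The variable $W_p$ is a sum of $n$ independent terms of size $O(\sqrt{L/n})$, so

$$\big(W_p-nD(p\|p^0)\big)/x\Rightarrow\mathcal N(0,1)\quad\text{under }p. \tag{5.6}$$

**Upper bound.** Only $g<\infty$ needs proof. We may then assume that either $L=O(\sqrt N)$ or $L\ge cN^2\log^2N$.

Consider the first case. If $|X|\le C$, $EX=0$ and $EX^2=1$, then

$$0\le E(C-X)(X+1/C)^2=C-1/C-EX^3.$$

Applying this to $\pm X$ shows that $|\kappa|\le C-1/C$ on $\Im_C$. The bound follows from Theorem 3.3 and the identity

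$$\sup_z[\Phi(z+g)-\Phi(z)]=2\Phi(g/2)-1.$$

In the second case $N\ll\tau_1\ll\lambda$. Convexity gives $D(\nu_t\|\pi)\le t$. If $t\asymp\tau_1$, the set $\{r\ge\lambda+\sqrt{\lambda t}\}$ has $\nu_t$-probability tending to $\Phi(-1)$ and $\pi$-probability at most $e^{-t/3}$. Thus $D(\nu_t\|\pi)\ge t/20-\log2$ for large $n$. It follows that $t_0\asymp\tau_1$.

By (M) we may assume that $z=(nD(p\|p^0)-L)/x$ is bounded. Every test of size at most $\alpha$ has power at most $P_p\{W_p\ge L-\sqrt x\}+e^{-\sqrt x}$. Hence $\bar\beta(p)\le\Phi(z)+o(1)$.

By Chebyshev's inequality, all $\eta_m$ lie within $O(\sqrt{\lambda\tau_1})$ of $\lambda$ with probability at least $1-N/\tau_1\to1$. On any such range the gamma density defining $\nu_{t_0}$ is at least $c(\lambda\tau_1)^{-1/2}$, since its shape parameter tends to infinity. As a function of $u$, $\pi_u(r)$ is a density with mean and variance $r+1$. Therefore $\nu_{t_0}(\eta_m)\ge c(\lambda\tau_1)^{-1/2}$. Since also $\pi_{np_m}(\eta_m)\le c\lambda^{-1/2}$, with probability tending to one

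$$G_N\ge W_p-\tfrac12N\log\tau_1-cN=W_p-gx+o(x).$$

By (5.6), $\beta_G(p)\ge\Phi(z-g)-o(1)$, as required.

**Lower bound.** Assume $g>0$, and take any sequence of $h$-tests $\varphi=\mathrm I\{S_N^h\ge w\}$ of size at most $\alpha$. Fix $g'\in(0,g)$ and a small $\gamma>0$. We show that for all large $n$ some $p\in\Im_C$ satisfies

$$\beta^*(p)\ge\Phi(g'/2)-o(1),\qquad\beta_\varphi(p)\le\Phi(5\gamma-g'/2)+\gamma+o(1). \tag{5.7}$$

Letting $\gamma\to0$ and $g'\to g$ then completes the proof. Along subsequences there are three cases.

*Case (a): $L\ll N$.* Here $x\ge cN^{1/4}$. Choose integers $d>j$ with $C_1=\sqrt{(d-j)/j}\in(1,C)$. Let the pattern $v^0$ have $j$ coordinates $C_1$ and $d-j$ coordinates $-1/C_1$. Its mean square is one and its mean cube is $C_1-1/C_1$.

Take $k=2$, and fix $B$ with

$$8B\,\Phi(-\gamma\sqrt{2B})<\gamma^2/2.$$

Let $p^\pm$ have patterns $\pm\delta_\pm v^0$. For large $n$ they belong to $\Im_C$. By Lemma 5.1 and continuity, we can choose $\delta_\pm>0$ so that

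$$K(p^\pm)=L+g'x/2,\qquad t(p^\pm)\sim\tau.$$

By (5.2) and Lemma 5.2, both alternatives satisfy the first inequality in (5.7).

We have $\mu_3(\bar q)=o(\tau^{3/2})$. If $C_1$ is close enough to $C$, Lemma 5.1 and the identity (5.5) give $ND(q_{p^\pm}\|\bar q)\ge g'x$ for large $n$. By (5.1) and Lemma 5.2,

$$P_{p^\pm}\{S(\bar q)>L-5\gamma x\}\le\Phi(5\gamma-g'/2)+o(1).$$

It remains to show that $A=\{S_N^h\ge w,\ S(\bar q)\le L-5\gamma x\}$ has probability below $\gamma$ under at least one of $p^\pm$. Suppose this fails along a subsequence. By Lemma 5.4,

$$P\{\eta^+\in A,\ \eta^-\in A\}\ge\gamma^2-o(1).$$

There are $4B$ sums of $h_{\bar q}$ over a block of $\eta^+$ or $\eta^-$. By Lemma 5.2 and the choice of $B$, all lie within $\gamma x$ of their Poisson expectations, except with probability at most $\gamma^2/2+o(1)$. In that event $|Y_i(s)-Y_i(s')|\le4\gamma x$. Lemma 5.3 gives

$$e^{-L}\ge c(N+1)^{-2d-1}e^{-L+\gamma x},$$

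which contradicts $x\ge cN^{1/4}$.

*Case (b): $cN\le L\ll N^2$.* Use patterns $\pm\delta_\pm v^0$ as above, with $k=2$ and $B=1$. Put $b=\sqrt{Nx}$, so that $x\ll b\ll N$. The mixture $q_{p^\pm}$ has at most three components. Hence, for small $\delta_\pm$,

$$t(p^\pm)/3-\log3\le K(p^\pm)/N\le t(p^\pm).$$

We can therefore arrange that $K(p^\pm)=L+b$ and $t(p^\pm)\asymp\tau_1$.

For $q=q_{p^\pm}$ and $q=\bar q$, the increment $\Delta h_q$ is the logarithm of a weighted mean of $1+v$. It is thus $O(\sqrt{L/n})$. The Poincaré inequality and $M-n=O_P(\sqrt n)$ show that each block sum of $h_q(\eta_m)$ differs from its Poisson expectation by $O_P(x)$. In particular $\beta^*(p^\pm)\to1$.

Along a subsequence, the law of $(r-\lambda)/\sqrt{\lambda\tau_1}$ under $q_{p^\pm}$ converges to that of $\pm a_\pm X+a_0Z$. Here $a_\pm>0$, $a_0\ge0$, $X$ is a random coordinate of $v^0$, and $Z$ is an independent standard normal variable. The two limits differ, since their third moments have opposite signs. So the total variation distance between $q_{p^+}$ and $q_{p^-}$ stays away from zero. Pinsker's inequality gives $D(q_{p^\pm}\|\bar q)\ge c$.

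By (5.1), with probability tending to one, both $\eta^\pm$ satisfy $S(\bar q)\le L-cN$, and $|Y_1(0)-Y_1(1)|\le b$. If $\beta_\varphi(p^\pm)\ge\gamma$ for both signs, Lemmas 5.4 and 5.3 would give

$$e^{-L}\ge c(N+1)^{-2d-1}e^{-L+cN-b}.$$

This is impossible for large $n$, and (5.7) follows.

*Case (c): $L\ge cN^2$.* Since $g>0$, we have $L=O(N^2\log^2N)$. Put

$$k_0=\lfloor N^{1/2-\gamma}\rfloor,\qquad k=\lfloor\gamma k_0/2\rfloor,\qquad d=4,\qquad B=\lfloor N/(4k)\rfloor.$$

Each block has one unit, and there are fewer than $4k$ spare cells. Let

$$F(v)=(1+v)\log(1+v)+(1-v)\log(1-v),$$

so that $F(v)\sim v^2$ and $F'(v)\sim2v$ at zero. Fix $\theta\in(0,1)$ with $1+\theta<C^2$. For $1\le l\le k_0$, let $p^l$ have pattern $(v_l,-v_l,v_l',-v_l')$, where $v_l,v_l'>0$ and

$$F(v_l)=\delta_1^2(1+\theta l/k_0),\qquad F(v_l')=\delta_1^2(1-\theta l/k_0).$$

Then $nD(p^l\|p^0)=2\lambda Bk\delta_1^2$ for every $l$. Choose $\delta_1$ so that this equals $L+N\log5+g'x/2$. We have $\delta_1^2\sim2L/n$, and all $p^l$ lie in $\Im_C$ for large $n$.

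The mixture $q_{p^l}$ has at most five components. Keeping in each cell only its own component gives $S(q_{p^l})\ge W_{p^l}-N\log5$. By (5.2) and (5.6), the first inequality in (5.7) holds uniformly in $l$.

Define

$$A_l=\Big\{S_N^h\ge w,\ \ W_{p^l}\le L+N\log k-\gamma x,\ \ \max_m|\eta_m-np^l_m|\le\sqrt\lambda\log N\Big\}.$$

Since $\lambda\gg N$, Bernstein's inequality shows that the last condition holds with $p^l$-probability tending to one. Also $N\log(k/5)/x\to(1-2\gamma)g$, which exceeds $g'$ for small $\gamma$. By (5.6), it suffices to find $l$ with $P_{p^l}(A_l)<\gamma$.

Suppose there is none. Couple all $k_0$ vectors through $T$. The number of $l$ with $\eta^l\in A_l$ has mean at least $\gamma k_0$, so it is at least $k$ with probability at least $\gamma/2$. Hence, for some fixed set of $k$ indices, all these events occur with probability at least $\gamma2^{-k_0-1}$. Label this set by $\mathbb Z_k$ and form $\bar q$ from it. We verify the conditions of Lemma 5.3 on the intersection of these events.

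Distinct values $u,u'$ among the $np_m^l$ differ by at least $c\lambda\delta_1/k_0\ge c\sqrt\lambda N^\gamma$. For $|r-u|\le\sqrt\lambda\log N$ it follows that

$$\log\frac{\pi_{u'}(r)}{\pi_u(r)}=(r-u)\log\frac{u'}u-D(\pi_u\|\pi_{u'})\le-cN^{2\gamma}.$$

For large $n$ each component of $\bar q$ has weight at most $1/(4k)$. On $A_l$ we therefore have $\bar q(\eta_m)\le\pi_{np_m^l}(\eta_m)/k$ for all $m$, and so

$$S(\bar q)\le W_{p^l}-N\log k\le L-\gamma x.$$

A row has at most $8k$ cells, and $|\Delta h_{\bar q}|\le c\delta_1$. Matching the terms with equal cell probabilities gives

$$|Y_i(s)-Y_i(s')|\le ck\delta_1\sqrt\lambda\log N=O(xN^{-\gamma}\log N)=o(x).$$

Finally, $k_0+B\log k+k\log N=O(N^{1/2+\gamma}\log N)=o(x)$. Lemma 5.3 yields $e^{-L}\ge e^{-L+\gamma x-o(x)}$, a contradiction. This proves (5.7) and the theorem. ∎

Corollary 3.2 follows by inspecting $g_n$.

## Appendix

**Assertion 1** (Han and Niles-Weed 2024, Theorem 1.2(3)). Suppose $\chi^2(P_i\|P_j)\le\Delta$ for all $i,j\le N$. Let $\bar P$ be the average of $P_{\omega(1)}\otimes\dots\otimes P_{\omega(N)}$ over all permutations $\omega$, and let $Q=(N^{-1}\sum P_i)^{\otimes N}$. Then

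$$\chi^2(\bar P\|Q)\le(1+\Delta)^{1+\Delta}-1.$$

In particular, the total variation distance tends to zero with $\Delta$, uniformly in $N$.

**Assertion 2** (Rinott 1973; see also Cohen and Sackrowitz 1975). If $\varphi$ is Schur-convex, so is $p\mapsto E_p\varphi(\eta)$. In particular, for convex $h$ the power of (1.1) is nondecreasing along rays from $p^0$.

**Assertion 3** (Witsenhausen 1975). For independent identically distributed pairs $(X_i,Y_i)$, the maximal correlation between $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ equals that between $X_1$ and $Y_1$.

**Assertion 4** (standard Poisson identities). For $f$ of polynomial growth,

$$\frac{d}{du}E_{\pi_u}f=E_{\pi_u}\Delta f,\qquad\operatorname{Var}_{\pi_u}f\le uE_{\pi_u}(\Delta f)^2.$$

With $V=(u-\lambda)/\sqrt\lambda$, the orthonormal Charlier polynomials for $\pi_\lambda$ satisfy

$$E_{\pi_u}c_j=\frac{V^j}{\sqrt{j!}},\qquad E_{\pi_u}c_j^2=\sum_{i=0}^j\binom ji^2\frac{i!}{j!}\Big(\frac u\lambda\Big)^iV^{2(j-i)}.$$

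These formulas follow from the generating function $e^{-\lambda z}(1+z)^r$.

**Assertion 5.** (i) (Tsybakov 2009, proof of Lemma 2.5.) For $y\ge0$ one has $y\log y-y+1\ge3(y-1)^2/(2y+4)$. Consequently

$$D(q\|q')\ge\frac32\sum_r\frac{(q(r)-q'(r))^2}{q(r)+2q'(r)}.$$

(ii) (Cover and Thomas 2006, Theorem 11.1.4.) Suppose a vector of length $N$ has at most $j$ distinct coordinates. Then $N$ independent draws from its empirical distribution form a rearrangement of it with probability at least $(N+1)^{-j}$.
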